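# How Long Multiclass Boosting Must Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the minimal weak-learning condition of Mukherjee and Schapire, some weighted plurality vote of weak classifiers labels all $m$ training examples correctly. We determine how large this vote may have to be. With two labels, $m$ classifiers suffice. With an unrestricted number of labels, the worst case is a tower of twos of height $m/3+O(1)$, and so is the optimal number of boosting rounds. With $k$ labels and edge $\gamma$, the worst-case size is $\Theta(\min\{mk,\sqrt m/\gamma,\gamma^{-2}\log(2+m\gamma^2)\})$ once $m$ exceeds a constant times $\log^*k$. In the middle regime, which has no binary counterpart, a new boosting algorithm attains the optimal $\Theta(\sqrt m/\gamma)$ rounds.

**Keywords:** multiclass, boosting, lower bounds, plurality vote, fractional matching

## 1. Introduction

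Boosting collects one weak classifier per round and lets the collection vote. For two labels, the number of voters needed is well understood. If the weak classifiers have edge $\gamma$ on $m$ examples, then $O(\gamma^{-2}\log m)$ rounds give zero training error. However small the edge, some $m$ of the classifiers already form a perfect vote.

For $k$ labels, Mukherjee and Schapire (2011) identified the weakest condition under which a perfect plurality vote exists. Their algorithm AdaBoost.MM finds one in $O(\gamma^{-2}\log(mk))$ rounds. Their optimality theorems do not say how far this can be improved. After $T$ rounds those theorems have an additive slack of $T/m$, while zero training error means error below $1/m$. Their condition also allows any positive edge, and it is not clear how small the edge of a boostable problem can be.

In this paper we address both questions. Our lower bounds concern the size of any perfect vote. They therefore apply to every algorithm that outputs such a vote, even if the weak learner cooperates fully.

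We first show that very few examples can force a very large vote. There is a boostable problem on five examples that needs 1807 weak classifiers, and one on $3\log^*k+19$ examples that needs more than $k/5$. Thus every three further examples can exponentiate the number of rounds, provided enough labels are available. We also prove that the constant three is exact. Whatever the number of labels, a boostable problem has margin at least the reciprocal of a tower of height $m/3+O(1)$. The reason is that the predictions on two examples form a bipartite graph, whose incidence matrix is totally unimodular, and this property fails for three examples.

We then fix the edge and the number of labels. Unless $m$ is so small that the tower bound intervenes, the worst-case size of the smallest perfect vote is

$$\Theta\left(\min\left\{mk,\ \frac{\sqrt m}{\gamma},\ \frac{\log(2+m\gamma^2)}{\gamma^2}\right\}\right).$$

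The middle term governs the range $1/(k\sqrt m)\le\gamma\le1/\sqrt m$, which is negligible for two labels and wide for many. We give a boosting algorithm that needs only $O(\sqrt m/\gamma)$ rounds against an adversarial weak learner, for every $k$. So in this range the bound for AdaBoost.MM can be improved to one that is linear in $1/\gamma$, and no further.

**Previous work.** Optimal boosting strategies come from the games of Freund (1995) and Schapire (2001). The lower bounds for these games, including those of Wang and Kohn (2022), assume many examples. Brukhim et al. (2021, 2023) study the dependence on $k$ under other weak-learning assumptions.

The closest work on size is binary. Following Klein and Young (1999), Grønlund, Larsen and Mathiasen (2019) showed that $\Theta(\gamma^{-2}\log(m\gamma^2))$ classifiers are necessary and sufficient to approximate the best margin within $\gamma$, for $\gamma$ above a constant times $1/\sqrt m$. Our third term extends their result, and its upper bound follows their method. An approximate Carathéodory bound of Reis and Rothvoss (2022) gives perfect multiclass votes of size $O(\sqrt{m\log(mk)}/\gamma)$, and a Komlós-type discrepancy bound would remove the logarithm. Such arguments start from a perfect vote, so they do not bound the rounds needed to find one.

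The smallest positive binary margin is $m^{-\Theta(m)}$, by work on threshold gates and ill-conditioned sign matrices (Håstad, 1994; Alon and Vũ, 1997). Our construction draws on the greedy unit fractions of Sylvester (1880), and on the discovery of Chung, Füredi, Garey and Graham (1988) that fractional covering numbers of rank-three hypergraphs have arbitrary rational fractional parts.

## 2. Framework

There are $m$ examples and $k\ge2$ labels. We rename the labels on each example so that the correct one is $1$. A classifier is a map $h:\{1,\dots,m\}\to\{1,\dots,k\}$, and $\mathbf 1_h$ is the $m\times k$ matrix with ones at the positions $(i,h(i))$ and zeros elsewhere. We write $\bullet$ for the entrywise inner product and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$, and let $\log^*x$ be the least $j$ with $\operatorname{tow}(j)\ge x$.

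A *vote* over a space $\mathcal H$ of classifiers is a distribution $\lambda$ on $\mathcal H$. Its *size* is the size of its support. The *share* of label $l$ on example $i$ is $f_\lambda(i,l)=\Pr_{h\sim\lambda}[h(i)=l]$. The *margin* of the vote is

$$\min_{i,\ l\ne1}\ \{f_\lambda(i,1)-f_\lambda(i,l)\},$$

and the vote is *perfect* if this is positive. The margin of $\mathcal H$ is the largest margin of a vote over it. The space is *boostable* if its margin is positive.

We use the AdaBoost.MR form of the minimal condition (Mukherjee and Schapire, 2011, Sections 3.1 and 4.2). In each round, Booster chooses a distribution $d$ on the pairs $(i,l)$ with $l\neq1$. Weak-Learner returns any classifier $h$ with

$$\operatorname{edge}_d(h)=\sum_{i,\ l\ne1}d(i,l)\,\{\mathbf 1_h(i,1)-\mathbf 1_h(i,l)\}\ \ge\ \gamma,$$

where $0<\gamma\le1$ is known to both players. By the minimax theorem,

$$\text{margin of }\mathcal H=\min_d\max_{h\in\mathcal H}\operatorname{edge}_d(h).\tag{1}$$

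We study two quantities.

- $S(m,k,\gamma)$ is the least $T$ such that every space of margin at least $\gamma$ has a perfect vote of size at most $T$.
- $R(m,k,\gamma)$ is the least $T$ such that Booster can force the classifiers returned in $T$ rounds to have a perfect vote. Booster may choose the weights after the last round.

By (1), Weak-Learner can always answer from a fixed space of margin at least $\gamma$. Hence

$$S(m,k,\gamma)\le R(m,k,\gamma).\tag{2}$$

Examples can be duplicated and labels left unused, so $S$ is nondecreasing in $m$ and $k$. It is nonincreasing in $\gamma$.

## 3. Barely boostable spaces

In this section we build spaces in which groups of examples compete for the weight of the vote. We then show that the resulting towers have essentially the greatest possible height.

### 3.1 Blocks

A *block* is a set of examples together with a nonempty set of *patterns*. Each pattern assigns a wrong label to every example of the block. The *congestion* of a distribution on patterns is the largest probability it gives to an example-label pair.

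The *capacity* $\nu\ge1$ of a block is the reciprocal of the least possible congestion. Equivalently, it is the largest total weight that can be put on the patterns with at most $1$ on each pair. This is the fractional matching number of the hypergraph of patterns. The *threshold* of the block is $\rho=1/(1+\nu)\le1/2$.

Take blocks on disjoint examples, and let $\mathcal F$ be a family of sets of blocks. The space $\mathcal H(\mathcal F)$ consists of all classifiers that, for some $A\in\mathcal F$, are correct throughout the blocks in $A$ and follow a pattern on each other block. For a vote over this space, let $x_j$ be the weight of the classifiers that are correct on block $j$.

**Lemma 1.** *(a) In a perfect vote, $x_j>\rho_j$ for every $j$. More precisely, if $x_j<1$ and the conditional distribution of patterns on block $j$ has congestion $c$, then $x_j>1/(1+1/c)$.*

*(b) If some distribution on $\mathcal F$ has $\Pr[j\in A]\ge\rho_j+\gamma$ for all $j$, then $\mathcal H(\mathcal F)$ has margin at least $\gamma$.*

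**Proof.** The margin on block $j$ is $x_j-(1-x_j)c$, and $c\ge1/\nu_j$. This gives (a). For (b), draw $A$, and on each block outside $A$ draw a pattern from a distribution of least congestion. The margin on block $j$ is then $(x_j-\rho_j)(1+1/\nu_j)\ge\gamma$. ∎

For instance, a single example with $n-1$ patterns has threshold $1/n$. Take five such blocks, with thresholds

$$\tfrac12,\quad\tfrac13,\quad\tfrac17,\quad\tfrac1{43},\quad\tfrac1{1807},$$

and let each classifier be correct on exactly one of them. The thresholds sum to less than $1$, so the space is boostable. The first four sum to $1-1/1806$, so the last example must be won with a share below $1/1806$. Hence at least 1807 labels receive votes there, and every perfect vote has size at least 1807.

Continuing with single examples gives doubly exponential growth. To obtain a tower, we need thresholds that can be tuned much more finely.

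### 3.2 Blocks of three examples

**Lemma 2.** *Let $b\ge0$ be an integer and $z\ge(b+1)^2$ a real number. There is a block of three examples whose capacity satisfies $z<\nu\le z+2^{-b}$ and which uses at most $2\nu$ wrong labels per example.*

**Proof.** We first construct a *chain* of length $s\ge1$. For $t=1,\dots,s$ it has the patterns

$$(u_t,v_t,w_{t-1}),\qquad(u_t,v'_t,w_t),\qquad(u'_t,v_t,w_t),$$

where distinct symbols denote distinct wrong labels. It uses at most $2s$ wrong labels per example. We claim that its capacity is $s+1-2^{-s}$.

Put weight $1-2^{t-s-1}$ on the first pattern and $2^{t-s-1}$ on each of the other two. The labels $u_t,v_t,w_t$ with $t\ge1$ receive exactly $1$, and the others receive less. The total weight is $s+1-2^{-s}$.

For the reverse inequality, price $u_t$ and $v_t$ at $2^{-t}$, price $w_t$ at $1-2^{-t}$, and price the primed labels at $0$. Every pattern has price $1$. Any feasible total weight is therefore at most the sum of the label prices, which is again $s+1-2^{-s}$.

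Now let $\nu$ be the least multiple of $2^{-b}$ exceeding $z$. Write $\lceil\nu\rceil-\nu=\sum_{s\in J}2^{-s}$ with $J\subseteq\{1,\dots,b\}$. On the same three examples, place a chain of each length $s\in J$, using disjoint labels. Their capacities add up to a number $\nu_0\le b(b+3)/2\le z$, and $\nu-\nu_0$ is a positive integer. Add $\nu-\nu_0$ further patterns, each on fresh labels. ∎

A greedy choice of such blocks approaches any target extremely fast.

**Lemma 3.** *For every $\alpha>0$ and $k\ge3$ there is a list of at most $2\alpha+\log^*k+4$ blocks, each with at most three examples and at most $k$ labels, such that*

$$\alpha-3/k\le\sum_j\rho_j<\alpha.$$

**Proof.** Let $\delta$ be $\alpha$ minus the sum of the thresholds chosen so far. While $\delta>1/2$, add a block of threshold $1/2$. This takes at most $2\alpha$ steps.

After that, while $\delta>3/k$, add the block of Lemma 2 with $z=1/\delta-1$ and $b=\lfloor\sqrt z\rfloor-1$. It has at most $1+2/\delta\le k$ labels. Since $1/\delta<1+\nu\le1/\delta+2^{-b}$, the new remainder satisfies

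$$0<\delta'\le\delta^22^{-b}.$$

Thus $x=1/\delta\ge2$ is replaced by a number that is at least $\max\{x^2,2^{\sqrt{x-1}}\}$. After four steps $y=x^{1/4}$ is at least $16$, and each later step replaces $y$ by at least $2^y$. So this phase ends within $\log^*k+4$ steps. ∎

**Theorem 4.** *For every $k\ge3$ there is a boostable space with $k$ labels and at most $3\log^*k+19$ examples in which every perfect vote has size greater than $k/5$ and margin less than $5/k$.*

**Proof.** Apply Lemma 3 with $\alpha=1-2/k$, which gives at most $\log^*k+6$ blocks. Add a block $0$ consisting of one example with threshold $1/k$. Let $\mathcal F$ consist of the singletons.

The thresholds sum to less than $1$, so $\mathcal H(\mathcal F)$ is boostable by Lemma 1(b). In a perfect vote, Lemma 1(a) gives $x_0<1-\sum_{j\ge1}\rho_j\le5/k$. Every label on the example of block $0$ then has share below $5/k$. This bounds the margin, and shows that more than $k/5$ different labels are predicted there. ∎

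### 3.3 The smallest possible margin

We next show that no space does substantially worse. Fix a boostable space and a vote $\lambda$ of maximum margin $\gamma$. Order the examples so that the correct shares $a_i=f_\lambda(i,1)$ are nonincreasing. Put $a_i=1$ for $i\le0$ and $a_{m+1}=\gamma$, which preserves the order. For $0\le j\le m$ let

$$r_j=a_{j+1}+\dots+a_{m+1}.$$

Call a pair $(i,l)$ *tight* if $f_\lambda(i,1)-f_\lambda(i,l)=\gamma$. Let $P_j$ be the set of tight pairs with $i\le j$, and let $N_j=|P_j|$.

The next lemma limits how fast the shares can fall. Its exponent involves $N_{j-2}$ rather than $N_j$, and this is the source of the constant three.

**Lemma 5.** *For $0\le j\le m$, we have $r_j\ge\frac12(2N_j+3)^{-(2N_{j-2}+6)}$.*

**Proof.** Assume $r_j<1/2$. Let $\mathcal H'$ consist of the classifiers in the support of $\lambda$ that are wrong on every example $i>j$. The other classifiers have total weight at most $r_j-\gamma$. Over votes $\xi$ on $\mathcal H'$ and reals $t\ge0$, consider the linear program

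$$\text{minimize }t\quad\text{subject to}\quad|f_\xi(i,1)-f_\xi(i,l)|\le t\ \text{ for all }(i,l)\in P_j.$$

Let $t^*$ be its value. Restricting $\lambda$ to $\mathcal H'$ leaves each of these differences at most $r_j$ in absolute value. Renormalizing gives $t^*\le2r_j$.

We claim that $t^*>0$. Suppose $\xi$ attains $0$, and consider $\lambda-\varepsilon\xi$, which is nonnegative for small $\varepsilon>0$. The differences on $P_j$ are unchanged. Those on examples $i>j$ do not decrease, because $f_\xi(i,1)=0$. All other pairs are not tight, so their differences stay above $\gamma$ for small $\varepsilon$. Renormalizing gives margin at least $\gamma/(1-\varepsilon)$, a contradiction.

It remains to bound the denominator of $t^*$. For the examples $i\in\{j-1,j\}$ that exist, introduce a variable $y_i\ge0$ and the equation $y_i=f_\xi(i,1)$. Write their constraints as $|y_i-f_\xi(i,l)|\le t$. Apart from nonnegativity, the program now has at most $n=2N_j+3$ rows, with entries in $\{0,\pm1\}$ and integer right-hand sides.

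Mark the rows belonging to $P_{j-2}$, the equations for the $y_i$, and the equation $\sum_h\xi(h)=1$. Also mark the columns of $t$ and the $y_i$. At most $2N_{j-2}+6$ rows and columns are marked.

Consider the bipartite multigraph whose two sides are the labels of examples $j-1$ and $j$, with one edge for each classifier in $\mathcal H'$. (A missing example contributes one dummy vertex.) Up to sign, each row of the unmarked submatrix is a row of the incidence matrix of this graph. So the unmarked submatrix is totally unimodular.

Expanding along marked rows and columns one at a time shows that every square submatrix of the program has determinant at most $D=n^{2N_{j-2}+6}$ in absolute value. The optimum is attained at a vertex, so Cramer's rule gives $t^*\ge1/D$. Hence $r_j\ge1/(2D)$. ∎

**Theorem 6.** *Every boostable space on $m$ examples, with any number of labels, has margin at least*

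$$\gamma_m=1/\operatorname{tow}(\lfloor m/3\rfloor+6).$$

**Proof.** Put $n_i=1/a_i$. Define $M_i=32$ for $i\le0$, and

$$M_{j+1}=M_j^{\,M_{j-2}^2}\qquad(j\ge0).$$

Note that $M_{j+1}\ge2M_j$ and $M_{j-2}\ge8j+4$ for all $j\ge0$. Call an index $j\in\{0,\dots,m+1\}$ *good* if $n_i\le M_i$ for $i=j-2,j-1,j$. The index $0$ is good. Let $j$ be the largest good index. We claim that $a_j<2\gamma$.

Suppose not. Then $j\le m$, and a tight label on an example $i\le j$ has share $a_i-\gamma\ge a_i/2$. So example $i$ has at most $2n_i$ tight labels. This gives $N_j\le2jM_j$ and $N_{j-2}\le2jM_{j-2}$. By Lemma 5,

$$\frac8{r_j}\le16\,(4jM_j+3)^{4jM_{j-2}+6}\le M_j^{\,8jM_{j-2}+13}\le M_{j+1}.$$

By the definition of $r_j$, some $j'$ with $j<j'\le m+1$ has $a_{j'}\ge2^{j-j'}r_j$. Let $i\in\{j'-2,j'-1,j'\}$. If $i\le j$, then $n_i\le M_i$ because $j$ is good. Otherwise

$$n_i\le n_{j'}\le2^{i+2-j}/r_j\le2^{i-j-1}M_{j+1}\le M_i.$$

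So $j'$ is good, a contradiction. This proves the claim, and hence $1/\gamma<2n_j\le2M_{m+1}$.

Finally we estimate $M_{m+1}$. The inequality $\log_2M_{j+1}\le M_{j-2}^7$ holds for $0\le j\le2$, since $\log_2M_3=5\cdot32^6$. For $j\ge3$ it follows by induction:

$$\log_2M_{j+1}=M_{j-2}^2\log_2M_j\le M_{j-2}^2M_{j-3}^7\le M_{j-2}^3.$$

Thus $Y_s=M_{3s}^{14}$ satisfies $Y_{s+1}\le2^{14\sqrt{Y_s}}\le2^{Y_s}$, and $Y_0=2^{70}\le\operatorname{tow}(5)$. Taking $s=\lfloor m/3\rfloor+1$ gives $2M_{m+1}\le Y_s\le\operatorname{tow}(s+5)$. ∎

## 4. Algorithms

In this section we give a Booster strategy whose number of rounds is linear in $1/\gamma$. It is a center-of-gravity method (Levin, 1965; Newman, 1965) on cost matrices, with volume replaced by a Laplace distribution.

Let $\mathcal B_\gamma$ be the set of $m\times k$ matrices $\mathbf B$ whose rows are distributions with $B(i,1)\ge B(i,l)+\gamma$ for all $l\ne1$. These are the edge-over-random baselines of Mukherjee and Schapire that have edge at least $\gamma$. We first observe that Weak-Learner can be made to match one of them on a completely unrestricted cost matrix.

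**Lemma 7.** *For any $\mathbf Z\in\mathbb R^{m\times k}$, Booster can obtain in one round a classifier $h$ and a baseline $\mathbf B\in\mathcal B_\gamma$ with $\mathbf Z\bullet\mathbf 1_h\le\mathbf Z\bullet\mathbf B$.*

**Proof.** Let $\mathbf B$ maximize $\mathbf Z\bullet\mathbf B$ over the nonempty polytope $\mathcal B_\gamma$. By linear programming duality, there are multipliers $d(i,l)\ge0$ such that

$$\mathbf Z\bullet\mathbf B=\max_{\mathbf P}\Big\{\mathbf Z\bullet\mathbf P+\sum_{i,\ l\ne1}d(i,l)\big(P(i,1)-P(i,l)-\gamma\big)\Big\},$$

where $\mathbf P$ ranges over all matrices whose rows are distributions. Booster plays the normalization of $d$, or anything if $d=0$. For the response $h$, the sum is nonnegative at $\mathbf P=\mathbf 1_h$. ∎

**The strategy.** Let $\mu$ be the distribution on $\mathbb R^{m\times k}$ with density $2^{-mk}e^{-\|\mathbf Z\|_1}$, and let $K_0=\mathbb R^{m\times k}$. In round $t$:

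- Booster computes the mean $\mathbf Z_t$ of $\mu$ conditioned on $K_{t-1}$.
- It applies Lemma 7 to $\mathbf Z_t$, obtains $h_t$ and $\mathbf B_t$, and sets $\mathbf G_t=\mathbf 1_{h_t}-\mathbf B_t$.
- It sets $K_t=\{\mathbf Z\in K_{t-1}:\mathbf Z\bullet\mathbf G_t>0\}$, and stops early if this open convex cone is empty.

At the end, Booster outputs a vote of maximum margin over the classifiers received.

The analysis uses two known inequalities.

- A closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$ (Lovász and Vempala, 2007).
- Centered jointly Gaussian variables satisfy $\Pr[\forall t:|X_t|<a]\ge\prod_t\Pr[|X_t|<a]$ (Šidák, 1967).

Our use of the second follows its use in discrepancy theory by Gluskin (1989).

**Lemma 8.** *The set $Q=\{\mathbf Z:|\mathbf Z\bullet\mathbf G_t|<8\sqrt m\text{ for }t=1,\dots,T\}$ has $\mu(Q)\ge e^{-T/8}$.*

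**Proof.** A centered Gaussian $X$ of variance $u$ satisfies $\Pr[|X|<1]\ge e^{-2u}$. For $u\le1/2$, Chebyshev's inequality gives probability at least $1-u\ge e^{-2u}$. For $u>1/2$, it gives $\Pr[|X|<\sqrt{2u}]\ge1/2$. Since the density decreases away from zero, we get $\Pr[|X|<1]\ge1/(2\sqrt{2u})\ge e^{-2u}$.

An entry of $\mathbf Z\sim\mu$ is distributed as $\sqrt{2E}\,g$, where $E$ is standard exponential and $g$ is an independent standard Gaussian. Condition on the exponentials. The variables $\mathbf Z\bullet\mathbf G_t/(8\sqrt m)$ are then centered and jointly Gaussian, with some variances $u_t$.

Each row of $\mathbf G_t$ is a difference of two distributions, so the squares of its entries sum to at most $2$. Hence $\mathbb E\,u_t\le4m/(64m)=1/16$. Šidák's and Jensen's inequalities give

$$\mu(Q)\ge\mathbb E\exp\Big(-2\sum_tu_t\Big)\ge e^{-T/8}.\qquad∎$$

**Theorem 9.** *The strategy reaches margin greater than $\gamma/2$ within*

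$$\Big\lceil100\,mk\ln\Big(1+\frac1{k\gamma\sqrt m}\Big)\Big\rceil\ \le\ \Big\lceil\frac{100\sqrt m}\gamma\Big\rceil$$

*rounds. In particular, $R(m,k,\gamma)$ is at most this number.*

**Proof.** Run the strategy for the number of rounds on the left, or until it stops. Let $T$ be the number of rounds played. Each round discards a halfspace containing the current mean, so

$$\mu(K_T)\le(1-1/e)^T.\tag{3}$$

Suppose $\{h_1,\dots,h_T\}$ has margin at most $\gamma/2$. By (1), some $d$ has $\operatorname{edge}_d(h_t)\le\gamma/2$ for every $t$. Define $C(i,l)=d(i,l)$ for $l\ne1$, and $C(i,1)=-\sum_{l\ne1}d(i,l)$. Then $\|\mathbf C\|_1=2$. Moreover $\mathbf C\bullet\mathbf 1_{h_t}\ge-\gamma/2$ and $\mathbf C\bullet\mathbf B_t\le-\gamma$, so $\mathbf C\bullet\mathbf G_t\ge\gamma/2$.

Put $\mathbf Y=(16\sqrt m/\gamma)\,\mathbf C$. Then $\mathbf Y+Q\subseteq K_T$. As $K_T$ is a cone, it also contains $(\mathbf Y+Q)/s$ for every $s\ge1$. A change of variables and the triangle inequality give

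$$\mu(K_T)\ge s^{-mk}\,e^{-\|\mathbf Y\|_1/s}\,\mu(Q).$$

Take $s=1+x$ with $x=1/(k\gamma\sqrt m)$. Then $\|\mathbf Y\|_1/s=32mk\,x/(1+x)\le32mk\ln s$. By Lemma 8,

$$\mu(K_T)\ge s^{-33mk}e^{-T/8}.\tag{4}$$

In particular $K_T$ is nonempty, so the strategy did not stop early. But $-\ln(1-1/e)-1/8>1/3$, so (3) and (4) give $T\le99\,mk\ln s$. This contradicts the choice of $T$. ∎

## 5. Solving for any fixed edge

We now show that the rate $\sqrt m/\gamma$ cannot be improved. The idea is to use one block that a small vote can win only with a share noticeably above its threshold. The blocks of Lemma 3 then make that larger share unavailable.

**Lemma 10.** *Let $q\ge1$ be an integer, and let $n\ge\max\{4096,\ \log^*(2q+1)+4\}$ be a power of two. There is a space with at most $10n$ examples, $2q+1$ labels and margin at least $\gamma=1/(144q\sqrt n)$ in which every perfect vote has size greater than $qn/4$.*

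**Proof.** The proof has three steps.

*Step (i): the main block.* Take a Hadamard matrix of order $n$ whose first row is all ones, and delete that row to get $\mathbf W$. Block $0$ has one example for each row of $\mathbf W$. Its wrong labels are $(g,\pm1)$ for $g=1,\dots,q$. For each group $g$ and column $s$, it has a pattern assigning $(g,W(i,s))$ to example $i$. The uniform distribution has congestion $1/(2q)$, which is the least possible. So $\rho_0=1/(2q+1)$.

Consider a distribution on at most $qn/4$ patterns, with congestion $c$. Every group has total weight at most $2c$, and at least half of the groups use at most $n/2$ patterns. Let $\mathbf w$ be the weight vector of such a group and $\omega$ its total weight. By orthogonality and Cauchy–Schwarz,

$$\|\mathbf W\mathbf w\|_2^2=n\|\mathbf w\|_2^2-\omega^2\ge\omega^2.$$

So $|(\mathbf W\mathbf w)(i)|\ge\omega/\sqrt n$ for some $i$. On that example, the two labels of the group receive $(\omega\pm(\mathbf W\mathbf w)(i))/2$. Therefore

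$$\omega\le\frac{2c}{1+1/\sqrt n}\le2c\Big(1-\frac1{2\sqrt n}\Big).$$

Summing over groups gives $1/c\le2q-q/(2\sqrt n)$. By Lemma 1(a), a perfect vote of size at most $qn/4$ must have

$$x_0>\frac1{2q+1-q/(2\sqrt n)}\ge\rho_0+\frac q{2\sqrt n\,(2q+1)^2}\ge\rho_0+8\gamma.\tag{5}$$

*Step (ii): limiting its share.* Apply Lemma 3 with $k=2q+1$ and $\alpha=n(1-\rho_0-4\gamma)$. This gives blocks $1,\dots,p$ with $p\le3n$, so there are fewer than $10n$ examples in all. Since $n\ge4096$, we have $3/k\le4n\gamma$, and so

$$n(1-\rho_0-8\gamma)\le\sum_{j=1}^p\rho_j\le n(1-\rho_0-4\gamma).\tag{6}$$

Let $\mathcal F$ consist of $\{0\}$ and all subsets of $\{1,\dots,p\}$ of size at most $n$. Every perfect vote over $\mathcal H(\mathcal F)$ satisfies

$$\sum_{j\ge1}\rho_j\le\sum_{j\ge1}x_j\le n(1-x_0).$$

By (6) it has $x_0\le\rho_0+8\gamma$. By (5), its size exceeds $qn/4$.

*Step (iii): the margin.* For $j\ge1$ put $\beta_j=(\rho_j+\gamma)/(1-\rho_0-\gamma)$. Since $\rho_j\le1/2$ and $\rho_0\le1/3$, we have $\beta_j\le1$. By (6) and $p\le3n$, we have $\sum_j\beta_j\le n$. The polytope $\{\beta\in[0,1]^p:\sum_j\beta_j\le n\}$ has integral vertices. So some random subset of $\{1,\dots,p\}$ of size at most $n$ contains each $j$ with probability $\beta_j$.

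Choose $\{0\}$ with probability $\rho_0+\gamma$, and this random subset otherwise. Every block $j$ is then included with probability $\rho_j+\gamma$, and Lemma 1(b) applies. ∎

For large edges, the binary answer persists for every $k$. The following two lemmas adapt known arguments and are proved in the appendix. Write $L=\gamma^{-2}\ln(2+m\gamma^2)$.

**Lemma 11.** *$S(m,k,\gamma)=O(L)$, uniformly in $k$.*

**Lemma 12.** *For $\gamma\le1/4$, we have $S(m,2,\gamma)=\Omega(\min\{m,L\})$.*

**Theorem 13.** *There is an absolute constant $c_0$ such that, whenever $\gamma\le1/4$ and $m\ge c_0\log^*\min\{k,1/\gamma\}$,*

$$S(m,k,\gamma)=\Theta\left(\min\left\{mk,\ \frac{\sqrt m}\gamma,\ \frac{\ln(2+m\gamma^2)}{\gamma^2}\right\}\right).$$

*If moreover $1/(k\sqrt m)\le\gamma\le1/\sqrt m$, then $R(m,k,\gamma)=\Theta(\sqrt m/\gamma)$. All implied constants are absolute.*

**Proof.** Carathéodory's theorem for cones, applied to the vector of differences $f_\lambda(i,1)-f_\lambda(i,l)$, gives $S\le m(k-1)$. The other upper bounds come from (2), Theorem 9 and Lemma 11.

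For the lower bound, let $n$ be the largest power of two not exceeding $m/10$, and let

$$q=\Big\lfloor\min\Big\{\frac{k-1}2,\ \frac1{144\gamma\sqrt n}\Big\}\Big\rfloor.$$

If $q\ge1$, then $2q+1\le\min\{k,1/\gamma\}$, so Lemma 10 applies when $c_0$ is large enough. It gives $S>qn/4=\Omega(\min\{mk,\sqrt m/\gamma\})$.

If $q=0$, then $k=2$ or $\sqrt m/\gamma\le144m$. In either case the minimum in the theorem is $O(\min\{m,L\})$, and Lemma 12 applies.

Finally, for $1/(k\sqrt m)\le\gamma\le1/\sqrt m$ the minimum is $\Theta(\sqrt m/\gamma)$. The claim about $R$ then follows from (2) and Theorem 9. ∎

## 6. Arbitrarily small edges

Theorem 6 bounds the margin of a space, but an adversarial Weak-Learner may still return classifiers of much smaller edge. We show that this does not help it. The argument is the game-theoretic equivalence principle of Mukherjee and Schapire (2011, Section 7.1).

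**Lemma 14.** *For all $k$ and all $\gamma>0$, we have $R(m,k,\gamma)\le R(m,k,\gamma_m)$.*

**Proof.** Suppose Booster wants a classifier with edge at least $\gamma_m$ on $d$. Let $\mathcal H_d$ be the finite set of all classifiers whose edge on $d$ is smaller. If it is empty, any query will do.

Otherwise its margin is less than $\gamma_m$ by (1), so it is not boostable by Theorem 6. By (1) again, there is a $d'$ on which every member of $\mathcal H_d$ has edge at most $0$. Booster plays $d'$. The response has positive edge on $d'$, and so lies outside $\mathcal H_d$. Thus each round of the game with edge $\gamma_m$ can be simulated by one round of the game with edge $\gamma$. ∎

We can now determine the worst case as a function of $m$ alone.

**Theorem 15.** *Let $m\ge33$. Each of the following lies between $\operatorname{tow}(\lfloor m/3\rfloor-8)$ and $\operatorname{tow}(\lfloor m/3\rfloor+7)$:*

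1. *the worst-case size $\sup_{k,\gamma}S(m,k,\gamma)$;*
2. *the worst-case number of rounds $\sup_{k,\gamma}R(m,k,\gamma)$;*
3. *the supremum of the reciprocal margins of boostable spaces on $m$ examples.*

**Proof.** For the lower bounds, apply Theorem 4 with $k=\operatorname{tow}(\lfloor m/3\rfloor-7)\ge65536$. It uses at most $m$ examples, and $k/5\ge\log_2k=\operatorname{tow}(\lfloor m/3\rfloor-8)$. Inequality (2) transfers the bound from size to rounds.

The upper bound on the third quantity is Theorem 6. For the other two, (2), Lemma 14 and Theorem 9 give

$$S\le R\le\lceil100\sqrt m/\gamma_m\rceil\le\operatorname{tow}(\lfloor m/3\rfloor+7).\qquad∎$$

In particular, the hypothesis on $m$ in Theorem 13 is necessary up to the value of $c_0$.

## 7. Conclusion

The minimal weak-learning condition admits problems far harder than any binary problem on the same number of examples. In terms of $m$ alone, their cost is a tower of height $m/3+O(1)$. For given $k$ and $\gamma$, and $m$ above an iterated logarithm, we found the worst-case size of a perfect vote up to constant factors. Where that size is $\Theta(\sqrt m/\gamma)$, an adversarial weak learner costs only a constant factor more rounds than a cooperative one.

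Some questions remain. Outside the middle range, the bounds on rounds are tight only up to logarithmic factors. Our strategy chooses its weights at the end, and we have not analyzed its running time. It would be interesting to know whether a simple algorithm that fixes each weight in its own round can attain the same rate.

## Appendix

### Proof of Lemma 11

We follow the repeated thinning of Grønlund, Larsen and Mathiasen (2019). The extra point is that the shares on one example sum to $1$, which removes the dependence on $k$.

We use the partial coloring theorem of Lovett and Meka (2015). Suppose $\mathbf v_j\in\mathbb R^n$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Then some $\mathbf x\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle\mathbf x,\mathbf v_j\rangle|\le c_j\|\mathbf v_j\|_2$ for all $j$. (Their coordinates are arbitrarily close to $\pm1$, and compactness gives this form.)

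Let $\lambda$ be a vote of size $N\ge64$. Consider its $n=\lceil N/2\rceil$ lightest classifiers, each of weight at most $2/N$. Let $\mathbf v_0$ list their weights, and let $\mathbf v_{il}$ list the numbers $\lambda(h)\mathbf 1_h(i,l)$. Put $u_{il}=N\|\mathbf v_{il}\|_2^2/2$, so that $\sum_lu_{il}\le1$ for every $i$. Discard the zero vectors.

Set $\Lambda=\ln(e+64m/N)$, $c_0=0$ and $c_{il}=4\sqrt{\Lambda/u_{il}}$. Since $\Lambda\ge1$, we have $e^{-\Lambda/u}\le ue^{-\Lambda}$ for $0<u\le1$. Hence

$$\sum_je^{-c_j^2/16}\le1+me^{-\Lambda}\le1+N/64\le n/16.$$

Take the resulting $\mathbf x$, negated if necessary so that at least $n/4$ coordinates equal $-1$. Multiply the weight of each light classifier $h$ by $1+x(h)$. The total weight is unchanged, and the size drops to at most $7N/8$. Every share changes by at most $4\sqrt{2\Lambda/N}$.

Repeat until the size is at most a target $T\ge64$. The changes are dominated by a geometric series, so the margin falls by $O\big(\sqrt{\ln(e+64m/T)/T}\big)$ in total. This is less than $\gamma$ when $T$ is a large enough constant times $L$. ∎

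### Proof of Lemma 12

We use independent noisy classifiers, as in Freund (1995) and Klein and Young (1999). Let $T$ be an integer with $\tau=T\gamma^2\ge1$, and put $n=16T$. An example will be a vector $\mathbf x\in\{\pm1\}^n$, and classifier $s$ is correct on it if $x(s)=1$. Let $P$ make the coordinates independent with mean $2\gamma$.

Fix a vote $\lambda$ supported within $T$ coordinates, and restrict $P$ to those coordinates. The event $\langle\lambda,\mathbf x\rangle\le0$ contains at least one of each pair $\pm\mathbf x$. By Cauchy–Schwarz, its probability is at least

$$\frac12\sum_{\mathbf x}\min\{P(\mathbf x),P(-\mathbf x)\}\ge\frac14\Big(\sum_{\mathbf x}\sqrt{P(\mathbf x)P(-\mathbf x)}\Big)^2=\frac14(1-4\gamma^2)^T\ge\frac14e^{-5\tau}.$$

By Hoeffding's inequality, the average of all $n$ coordinates is below $\gamma$ with probability at most $e^{-8\tau}\le e^{-5\tau}/8$. Condition $P$ on this average being at least $\gamma$. Every vote of size at most $T$ still fails with probability at least $\varepsilon=e^{-5\tau}/8$.

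The $\varepsilon$-net theorem (Blumer et al., 1989) states that, for a family of VC dimension $n$, some $O((n/\varepsilon)\log(1/\varepsilon))$ points of the support meet every member of probability at least $\varepsilon$. Apply it to the homogeneous halfspaces in $\mathbb R^n$. We obtain at most $e^{c\tau}/\gamma^2$ examples, for an absolute constant $c$, on which no vote of size at most $T$ is perfect. The uniform vote has margin at least $\gamma$ on them.

If $m\gamma^2\ge e^{2c}$, take $T=\lfloor\ln(m\gamma^2)/(c\gamma^2)\rfloor$, which gives $S=\Omega(L)$. Otherwise apply that case with the larger edge $e^c/\sqrt m$, which gives $S=\Omega(m)$. This edge is at most $1/4$ unless $m$ is bounded by a constant, and then $S\ge1$ suffices. ∎
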